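# The Price of Spatial Correlation Robustness at Random Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much longer must a confidence interval for a mean be if it is to remain valid under spatial correlation? We answer this question for stationary Gaussian errors observed at independently drawn locations in $\mathbb R^d$. Coverage is required under every spectrum that is no more persistent than a benchmark, and translation equivariant intervals are compared by their expected length under independent errors. The benchmark can be any mixture of exponential correlation functions. Let $\nu$ be its mean squared pairwise correlation divided by the square of its mean pairwise correlation $\bar\rho$. As first the sample size and then $\nu$ tend to infinity, the shortest valid interval exceeds the known-variance interval by the fraction $(1+o(1))z^2/(4\nu)$, where $z$ is the normal critical value. The price is the same if the correlation function is known up to a white noise component, and an explicit interval attains it. For the exponential benchmark the price is of order $\bar\rho$. On a grid it is at least of order $\bar\rho^{2/(d+2)}$, and so is the price paid by any positive semidefinite quadratic variance estimator under uniform sampling on a cube. For a family of long memory benchmarks with decay exponent in $[d/2,d)$, the price tends to zero at random locations and stays bounded away from zero on a grid.

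Key Words: Confidence interval, HAR, Random field, Sampling design, Long memory

JEL: C12, C21

## 1 Introduction

Standard errors that allow for spatial correlation are noisy, and an interval that accounts for this noise is longer than the textbook interval. A researcher who insures against correlation therefore pays a price even when the data turn out to be independent. This paper determines the lowest possible price when the locations are drawn at random. The answer is different from the one suggested by time series theory.

To fix ideas, let $y_l=\mu+u_l$ be observed at locations $s_l\in\mathbb R^d$, $l=1,\dots,n$. The researcher names a benchmark correlation function $\rho_0$ with spectral density $f_0$. An interval for $\mu$ must cover whenever the spectral density $f$ of the errors is less persistent than the benchmark, in the sense that $f/f_0$ increases with frequency. Among such intervals we seek the shortest under independent errors.

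For regularly spaced time series, such problems are governed by a trade-off between the bias and the variance of the long-run variance estimator. Sun, Phillips and Jin (2008) and Lazarus, Lewis and Stock (2021) characterize it within families of t-tests. Dou (2024) derives optimal tests under a bound on persistence and a Whittle approximation. The spatial methods of Conley (1999), Sun and Kim (2015) and Bester, Conley, Hansen and Vogelsang (2016) involve similar bandwidth choices. Conley, Kelly and Kozbur (2026) reduce the bias by pre-whitening.

Müller and Watson (2022), henceforth MW, formulate the spatial problem with randomly drawn locations and propose the spatial correlation principal components (SCPC) interval. They give sufficient conditions for coverage under mixtures of covariance matrices, which they check numerically. They also compute numerical lower bounds on length, and find SCPC to be close to them. Those bounds require coverage under matrices that add a low-frequency component to white noise. The matrices imitate Dou's least favorable spectrum, but as MW note, white noise is not a flat spectrum at irregular locations. This leaves open what the price is for the class of less persistent fields itself.

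We show that the distinction changes the answer. Let $\bar\rho$ and $\bar\rho_2$ be the mean and the mean square of the benchmark correlation between two random locations, and let $\nu=\bar\rho_2/\bar\rho^2$. For Gaussian errors, letting $n\to\infty$ first and then $\nu\to\infty$, the smallest proportional excess length is asymptotically

$$\frac{z^2}{4\nu}.$$

This is also the price in the two-parameter model in which the errors are a multiple of the benchmark field plus white noise. Robustness to the whole nonparametric class thus costs nothing further. If the monotonicity of $f/f_0$ may be violated by a fixed factor $\Lambda$, which admits anisotropic spectra, the price is multiplied by $\Lambda^2$.

The table compares this price with two others, as $c\to\infty$ after $n\to\infty$. The last column applies to every equivariant interval on a grid. It also applies, under uniform sampling on a cube, to every interval around $\bar y$ whose squared half-length is a positive semidefinite quadratic form. SCPC is such an interval.

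| Benchmark | Random locations | Grid, or positive semidefinite estimator |
|---|---|---|
| $e^{-c\lVert s\rVert}$ | $\sim2^{d-2}z^2\bar\rho$ | at least a multiple of $\bar\rho^{2/(d+2)}$ |
| $e^{-c\lVert s\rVert}$, tolerance $\Lambda>1$ | $\sim2^{d-2}z^2\Lambda^2\bar\rho$ | bounded away from zero |
| $(1+c\lVert s\rVert)^{-\gamma}$, $d/2\le\gamma<d$ | tends to zero | bounded away from zero |

The reason is as follows. A less persistent field can put mass near frequency zero only if it puts at least the benchmark's share at all higher frequencies. On a grid, most of that additional mass can be hidden inside a field whose range is shorter than the grid spacing. Such a field is exactly white noise at the observed points, so only a small bump at low frequencies remains to be detected. Random locations contain pairs at all distances, and nothing can be hidden in this way. All of the additional mass is then informative about the variance of $\bar y$.

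Several ingredients have a history. That random sampling removes aliasing goes back to Shapiro and Silverman (1960) and Masry (1978), whose spectral estimators separate own products from cross products. Our variance estimator resembles the quadratic variance component estimators of Rao (1971). The representation of monotone spectra as mixtures of steps is from MW, and the low-frequency bump is from Dou (2024) and MW. The lower bounds use the least favorable distribution method of Pratt (1961) and Elliott, Müller and Watson (2015). Indefinite kernels are known to reduce bias for smooth spectra (Politis, 2011), but the gain here has another source, since it is unavailable on a grid.

Section 2 states the problem and defines the interval. Section 3 contains the large-sample tools, and Section 4 proves coverage. Section 5 derives the price. Section 6 treats grids and positive semidefinite estimators. Section 7 gives a refinement for weakly correlated data and lists what remains open. All proofs are in the appendix.

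## 2 The Problem and the Interval

The locations $\mathbf s=(s_1,\dots,s_n)$ are i.i.d. draws from a distribution $G$ on $\mathbb R^d$. Its density $g$ is bounded, compactly supported and of bounded variation. The errors are

$$u_l=B(s_l)+\tau\xi_l ,$$

where $B$ is a centered stationary Gaussian field and the $\xi_l$ are i.i.d. standard normal. The locations, the field and the $\xi_l$ are mutually independent. The field has covariance function $\sigma_f(s)=\int e^{i\omega's}f(\omega)d\omega$, and $v=\tau^2+\int f\in(0,\infty)$ is the variance of $u_l$.

A *benchmark* is a correlation function $\rho_0$ with a radial spectral density, written $f_0(t)$ for $t=\|\omega\|$, such that

$$f_0(t)\text{ is nonincreasing and }t^{d+1}f_0(t)\text{ is nondecreasing.}\tag{1}$$

The exponential correlation $e^{-c\|s\|}$ has $f_0(t)\propto c(c^2+t^2)^{-(d+1)/2}$, so it and all of its mixtures over $c>0$ qualify. Set

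$$\bar\rho=\mathbb E\rho_0(s_1-s_2),\qquad\bar\rho_2=\mathbb E\rho_0(s_1-s_2)^2,\qquad\nu=\bar\rho_2/\bar\rho^2\ge1 .$$

For $\Lambda\ge1$, let $\mathcal V_\Lambda$ be the set of models $(f,\tau)$ with

$$\frac{f(\omega)}{f_0(\omega)}\le\Lambda\frac{f(\tilde\omega)}{f_0(\tilde\omega)}\quad\text{whenever }0<\|\omega\|\le\|\tilde\omega\|.\tag{2}$$

The class $\mathcal V_1$ consists of white noise plus an isotropic field that is less persistent than the benchmark. For an exponential benchmark it contains all mixtures of exponential correlations with faster decay.

Fix $0<\alpha\le0.3$, and let $z$ be the $1-\alpha/2$ normal quantile. We consider measurable confidence sets $\mathrm{CS}$ that may depend on $\mathbf s$ and that shift by $a$ when $a$ is added to every $y_l$. A sequence of such sets is *valid* on $\mathcal V_\Lambda$ if for every $\zeta>0$

$$\sup_{\mathcal V_\Lambda}\mathbb P\big(\mathbb P(\mu\notin\mathrm{CS}\mid\mathbf s)>\alpha+\zeta\big)\to0\quad\text{as }n\to\infty .$$

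Its *excess length* is

$$\ell_n=\frac{\sqrt n}{2z}\,\mathbb E[\text{length of CS}\mid\mathbf s]-1,$$

computed under i.i.d. standard normal errors. The *price* $\mathcal P_\Lambda$ is the infimum of all $x$ for which some valid sequence has $\ell_n\le x+o_p(1)$. The benchmark is held fixed as $n\to\infty$.

We now define the interval. Let $\mathbf l$ be the vector of ones, $\mathbf M=\mathbf I-\mathbf l\mathbf l'/n$, $\hat{\mathbf u}=\mathbf{My}$ and $\hat v=\hat{\mathbf u}'\hat{\mathbf u}/(n-1)$. Let $\mathbf R$ have entries $\rho_0(s_l-s_\ell)$. For a small margin $\eta\in(0,1]$, put

$$\theta=(1+\eta)\Lambda\frac{\bar\rho}{\bar\rho_2},\qquad V_0=\theta^2\bar\rho_2=\frac{(1+\eta)^2\Lambda^2}{\nu},\qquad\mathrm{cv}=z\Big(1+\frac{(1+\eta)(1+z^2)V_0}{4}\Big).$$

Let $\hat\theta$ and $\widehat{\mathrm{cv}}$ be the same quantities with $\bar\rho$ and $\bar\rho_2$ replaced by averages over the pairs $l\ne\ell$. The variance estimator and the interval are

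$$\hat\sigma^2=\hat v+\frac{\hat\theta}{n}\big(\hat{\mathbf u}'\mathbf R\hat{\mathbf u}-\hat v\operatorname{tr}(\mathbf{MR})\big),\qquad\bar y\pm\widehat{\mathrm{cv}}\sqrt{\max(\hat\sigma^2,0)/n}.\tag{3}$$

**Remark 2.1.** Apart from the correction for demeaning, $\hat\sigma^2$ gives weight one to $\hat u_l^2$ and weight $\hat\theta\rho_0(s_l-s_\ell)$ to $\hat u_l\hat u_\ell$. For the exponential benchmark and large $c$, $\theta\approx(1+\eta)\Lambda2^d$. Close pairs thus receive more weight than own products, and the quadratic form is indefinite in large samples.

## 3 Large-sample analysis

### 3.1 Notation

For matrices and operators, $\|\cdot\|$ is the Frobenius or Hilbert–Schmidt norm and $\|\cdot\|_{op}$ is the operator norm. Let $K_f$ be the operator on $L^2(G)$ with kernel $\sigma_f(r-s)$, and write $K=K_{f_0}$. Let $P$ be the projection on functions with mean zero, and set

$$\bar K=PKP,\qquad a(f)=\langle1,K_f1\rangle,\qquad b(f)=\operatorname{tr}(\bar KK_f).$$

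Take a continuous map $\phi_0$ into a separable Hilbert space with $\langle\phi_0(r),\phi_0(s)\rangle=\rho_0(r-s)$. Put $\phi=\phi_0-\int\phi_0\,dG$ and $w=(1,\phi)$, and define

$$X=(X_0,X_1)=n^{-1/2}\sum_lw(s_l)u_l .$$

Given $\mathbf s$, the errors have covariance matrix $\mathbf\Sigma$ and $X$ has covariance operator $\Omega_n$. Let $\Omega=\mathbb E\Omega_n$ and $D=(n-1)K_f$. Then $\Omega_{00}=v+\langle1,D1\rangle$, and the block $\Omega_{11}$ has the same nonzero eigenvalues as $\bar K^{1/2}(vI+D)\bar K^{1/2}$.

### 3.2 Uniform behavior of weighted averages

The first lemma is a uniform version of the covariance calculation in Lemma 1 of MW. It covers weak correlation, strong correlation and all mixtures of the two. Define

$$\mathcal E_n=\frac{\|\Omega_n-\Omega\|+|\operatorname{tr}(\Omega_n-\Omega)|+\|\mathbf\Sigma\|/n}{\operatorname{tr}\Omega}.$$

**Lemma 1.** *Fix a benchmark and $\Lambda$.*

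*(i) $\mathcal E_n\overset p\to0$ uniformly over $\mathcal V_\Lambda$. Also, $\mathcal E_n\overset p\to0$ along any sequence of models with $\|K_f\|_{op}/v\to0$.*

*(ii) $\sup_{\mathcal V_1}\mathcal E_n\overset p\to0$.*

### 3.3 Bias and variance

The field adds $(n-1)a(f)$ to the variance of $\sqrt n\,\bar y$. It adds approximately $(n-1)\theta b(f)$ to the mean of $\hat\sigma^2$. The next lemma compares the two, and shows that the field's contribution to $\hat\sigma^2$ is spread over many components.

**Lemma 2.** *There are constants $C$ and $\nu_0$, depending only on $d$ and $g$, with the following property. For every benchmark with $\nu\ge\nu_0$, every $f$ satisfying (2), and $L=\nu^{1/(d+1)}$,*

$$a(f)\le\Big(1+\frac CL\Big)\Lambda\frac{\bar\rho}{\bar\rho_2}\,b(f),\qquad\|\bar K^{1/2}K_f\bar K^{1/2}\|_{op}\le\frac{C\Lambda}{L}\,b(f).$$

### 3.4 Rejection probabilities

Let $\Gamma(x)=\mathbb P(\chi^2_1>x)$. The numerator and denominator of the t-statistic are dependent, but for critical values above one this does not raise the rejection probability to leading order.

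**Lemma 3.** *Let $Z$ be a standard normal vector with first coordinate $Z_0$, and let $A$ be positive semidefinite. For $x$ in a compact subset of $(1,\infty)$,*

$$\mathbb P\big(Z_0^2>x(1+Z'AZ-\operatorname{tr}A)\big)\le\Gamma(x)+x^2\Gamma''(x)\|A\|^2+C\|A\|^3,$$

*where $C$ depends only on the compact set.*

## 4 Size control

**Theorem 4.** *Fix $\Lambda\ge1$ and $\eta\in(0,1]$. There is $\nu_0=\nu_0(d,g,\alpha,\Lambda,\eta)$ such that the following holds for every benchmark with $\nu\ge\nu_0$.*

*(i) The interval (3) is valid on $\mathcal V_\Lambda$.*

*(ii) If $\Lambda=1$, then with probability tending to one the locations are such that*

$$\sup_{\mathcal V_1}\mathbb P(\mu\notin\mathrm{CS}\mid\mathbf s)\le\alpha .$$

**Remark 4.1.** Part (ii) allows the spectrum to be chosen after the locations are seen. If the interval is replaced by the real line on the exceptional sets of locations, coverage holds for every $n$ and every $\mathbf s$. The price for $\Lambda=1$ found below is therefore unchanged if finite-sample conditional coverage is required.

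## 5 Efficiency

The lower bounds rest on a finite-sample inequality that holds at any locations. Let $\mathbf e=\mathbf l/\sqrt n$.

**Lemma 5.** *There is $C=C(\alpha)$ with the following property. Let $\mathbf\Delta$ be positive semidefinite with $\|\mathbf\Delta\|\le1/C$, and let $\zeta\ge0$. If an equivariant confidence set has coverage at least $1-\alpha-\zeta$ under $\mathbf y\sim\mathcal N(\mu\mathbf l,\mathbf I+\mathbf\Delta)$, then*

$$\ell_n\ge\frac{\mathbf e'\mathbf\Delta\mathbf e}{2}-\frac{\|\mathbf\Delta\|^2}{4z^2}-C\big(\|\mathbf{\Delta e}\|^2+\|\mathbf\Delta\|^{5/2}+\zeta\big).$$

The first term measures how much $\mathbf\Delta$ inflates the standard deviation of $\bar y$. The second measures how well $\mathbf\Delta$ can be detected from the residuals. Combining this bound with Theorem 4 gives the main result.

**Theorem 6.** *Fix $d$, $g$, $\alpha$ and $\Lambda$. Uniformly over benchmarks satisfying (1),*

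$$\mathcal P_\Lambda=(1+o(1))\frac{z^2\Lambda^2}{4\nu}\qquad\text{as }\nu\to\infty .$$

*The interval (3) attains this value up to a factor that tends to one as $\nu\to\infty$ and then $\eta\to0$. For $\Lambda=1$, the same formula holds if validity is required only for the covariance matrices $\tau^2\mathbf I+\lambda\mathbf R$, $\lambda\ge0$.*

*Moreover, $\mathcal P_\Lambda\ge1/(C\nu)$ for every benchmark, with $C=C(\alpha)$. Hence the price tends to zero along a sequence of benchmarks if and only if $\nu\to\infty$.*

**Corollary 7.** *Let $c\to\infty$.*

*(i) If $\rho_0(s)=e^{-c\|s\|}$, then $\mathcal P_\Lambda\sim2^{d-2}z^2\Lambda^2\bar\rho$.*

*(ii) If $\rho_0(s)=(1+c\|s\|)^{-\gamma}$ with $0<\gamma<d$, then $\mathcal P_\Lambda$ is of order $c^{d-2\gamma}$ for $\gamma>d/2$, of order $1/\log c$ for $\gamma=d/2$, and bounded away from zero for $\gamma<d/2$.*

**Remark 5.1.** MW calibrate their benchmark through $\bar\rho$. Within the exponential family, $\bar\rho$ determines the leading term of the price, whatever the density $g$. Across families it does not. In part (ii) with $\gamma<d/2$, $\bar\rho$ tends to zero and the price does not.

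**Remark 5.2.** For $d=1$, the threshold $\gamma=1/2$ corresponds to Hurst index $3/4$. This is the threshold in Cheridito (2001) above which Brownian motion plus fractional Brownian motion is equivalent to Brownian motion.

## 6 Comparison with other designs and methods

We consider two restricted settings.

**(G) Separated designs.** The locations are deterministic, and their pairwise distances are at least $h_0n^{-1/d}$ for some $h_0>0$. Their empirical distribution converges weakly to a $G$ as in Section 2. Any equivariant confidence set may be used. Grids are the leading example.

**(Q) Positive semidefinite estimators.** The locations are i.i.d. uniform on $[0,1]^d$. The interval is $\bar y\pm(\mathbf y'\mathbf Q_n\mathbf y/n)^{1/2}$, where $\mathbf Q_n$ is a positive semidefinite function of $\mathbf s$ with $\mathbf Q_n\mathbf l=0$.

Setting (Q) includes SCPC, other projection estimators, cluster estimators and positive semidefinite kernels. Bandwidths and critical values may depend on $n$ and $\mathbf s$ in any way, but not on $\mathbf y$.

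**Theorem 8.** *In setting (G) or (Q), let a sequence of confidence sets be valid on $\mathcal V_\Lambda$. For a constant $C$ that does not depend on $c$, and all sufficiently large $c$:*

*(i) if $\rho_0(s)=e^{-c\|s\|}$, then $\ell_n\ge\bar\rho^{2/(d+2)}/C-o_p(1)$;*

*(ii) if $\rho_0(s)=(1+c\|s\|)^{-\gamma}$ with $0<\gamma<d$, then $\ell_n\ge1/C-o_p(1)$;*

*(iii) for either benchmark, $\ell_n\ge\min(\Lambda-1,1)/C-o_p(1)$.*

**Remark 6.1.** In case (i) with $\Lambda=1$, the improvement in Corollary 7 is of second order. In case (ii) with $\gamma\ge d/2$, and for the exponential benchmark with $\Lambda>1$, it is of first order. There the interval (3) approaches the known-variance length, while no valid interval in (G) or (Q) does.

**Remark 6.2.** MW motivate their efficiency bound by arguing that replacing the higher frequencies of a field with white noise of larger variance should not make inference harder. The proof of Theorem 8 confirms a version of this argument in setting (Q). It fails for general intervals at random locations. For large $c$, the interval (3) covers under the fields used in that proof, but it is too short to cover after the replacement.

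## 7 Extensions and limitations

The interval (3) is short under independence, but it is conservative when the data are weakly correlated, because $\theta>1$. For the exponential benchmark this can be repaired at no cost. Let $\mathbf R_\beta$ have entries $e^{-\beta c\|s_l-s_\ell\|}$, and replace $\hat\sigma^2$ in (3) by

$$\tilde\sigma^2=\min\{\hat\sigma^2,\ (1+\beta)^{d+2}\,\hat{\mathbf u}'\mathbf R_\beta\hat{\mathbf u}/n\}.$$

The new interval is never longer than (3).

**Theorem 9.** *Let $\rho_0(s)=e^{-c\|s\|}$ and $\Lambda=1$, and fix $\eta,\beta\in(0,1]$. For all sufficiently large $c$ the following holds.*

*(i) The conclusion of Theorem 4(ii) holds for the interval based on $\tilde\sigma^2$.*

*(ii) Let $u_l=B(c_ns_l)+\tau\xi_l$ with $c_n\to\infty$. Here $B$ is any stationary Gaussian field whose covariance function is continuous and integrable, with positive integral. With probability tending to one, the conditional coverage is at least $1-\alpha$, and the conditional expected length is at most $(1+\beta)^{2+d/2}$ times that of $\bar y\pm z\operatorname{Var}(\bar y\mid\mathbf s)^{1/2}$.*

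Part (ii) is the Gaussian case of the weak correlation framework of Lahiri (2003) and MW. The field need not belong to $\mathcal V_1$.

The results have limits. They assume Gaussian stationary errors, and the sharp constant concerns length under independence. They let $n\to\infty$ before $\nu\to\infty$, and the threshold $\nu_0$ is not computed, so they do not certify the critical value in (3) for a given data set. The bound for positive semidefinite estimators is proved only for uniform sampling. Designs that are neither separated nor i.i.d. remain to be classified.

## A Appendix

Unless stated otherwise, constants $C$ do not depend on $n$, on the model or on the benchmark. Write $\hat g(\omega)=\int e^{i\omega's}g(s)ds$, and define

$$f_t=f_0\mathbf 1[\|\omega\|>t],\qquad F(t)=\int_{\|\omega\|\le t}f_0,\qquad\theta_0=\bar\rho/\bar\rho_2 .$$

If $f$ satisfies (2), let $f^*(\omega)=f_0(\omega)\sup_{0<\|x\|\le\|\omega\|}f(x)/f_0(x)$. Since $f^*/f_0$ is radial and nondecreasing, there is a measure $H$ on $[0,\infty)$ with

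$$f\le f^*\le\Lambda f,\qquad f^*=\int f_t\,dH(t)\quad\text{a.e.}\tag{4}$$

We use three groups of elementary facts.

First, $|\hat g|^2\ge1/2$ on a ball of some radius $r_0\le1$, and $|\hat g|\le1/2$ outside a ball of some radius $L_0\ge1$. Bounded variation and boundedness give $\int(g(s+h)-g(s))^2ds\le C\|h\|$. Applying Plancherel's identity and averaging over $\|h\|\le1/t$ yields

$$\int_{\|\omega\|>t}|\hat g|^2\le C/t .\tag{5}$$

Second, $\langle k,K_fk\rangle=\int|\widehat{kg}|^2f$ for $k\in L^2(G)$. If $J$ is a Schwartz function equal to one on the support of $g$, then $|\widehat{kg}|^2\le C|\widehat{kg}|^2*|\hat J|$. Hence $\|K_f\|_{op}\le C\sup_x\int_{\|\omega-x\|\le1}f$. Also $F(r_0)\le2\bar\rho$, and $F(t)/t^d$ is nonincreasing. Together with (1), this gives for $t\ge1$

$$F(t)\le Ct^d\bar\rho,\quad f_0(t)\le C\bar\rho,\quad\|K\|_{op}\le C\bar\rho,\quad\|K_{f_t}\|_{op}\le Cf_0(t),\quad f_0(2t)\ge2^{-d-1}f_0(t).\tag{6}$$

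Third, $a(f)=\int f|\hat g|^2$ and $b(f)=\int fq$, where

$$q(\omega)=\langle e^{i\omega'\cdot},\bar Ke^{i\omega'\cdot}\rangle=\int f_0(x)\,|\hat g(\omega-x)-\hat g(\omega)\hat g(-x)|^2dx .$$

We have $q\le\|K\|_{op}\le C\bar\rho$. Restricting the integral to $\|x-\omega\|\le r_0$ gives $q(\omega)\ge f_0(\omega)/C$ for $\|\omega\|\ge L_0$. Therefore

$$b(f_t)\ge t^df_0(t)^2/C\quad(t\ge L_0),\qquad b(f_0)=\|\bar K\|^2=\bar\rho_2-2\|K1\|^2+\bar\rho^2=\bar\rho_2(1+O(1/\nu)).\tag{7}$$

**Proof of Lemma 1.** In this proof constants may depend on the benchmark. Note that $\operatorname{tr}\Omega\ge v+(n-1)(a(f)+b(f))$. We have

$$\Omega_n=\frac vn\sum_lw(s_l)\otimes w(s_l)+\frac1n\sum_{l\ne\ell}\sigma_f(s_l-s_\ell)\,w(s_l)\otimes w(s_\ell).$$

The first term is $v$ times an average that does not depend on the model and has variance $O(1/n)$. The second is a U-statistic with values in a Hilbert space. Since $w$ is bounded, Hoeffding's decomposition bounds its variance, and that of its trace, by

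$$C\Big((n-1)\sum_j\|K_fw_j\|^2+\|K_f\|^2\Big)\le C\|K_f\|_{op}\operatorname{tr}\Omega ,\tag{8}$$

where the $w_j$ are the coordinates of $w$. Here we used $\|K_fw_j\|^2\le\|K_f\|_{op}\langle w_j,K_fw_j\rangle$ and $\|K_f\|^2\le v\|K_f\|_{op}$. Similarly, $\|\mathbf\Sigma\|^2/n^2$ equals $v^2/n$ plus a nonnegative off-diagonal term with mean at most $v\|K_f\|_{op}$. Thus

$$\mathbb E\mathcal E_n^2\le C\big(1/n+\|K_f\|_{op}/\operatorname{tr}\Omega\big),$$

which proves the second claim in (i).

Let $v_t=\int f_t$. By (6), $v_t\ge t^df_0(t)/C$ for $t\ge1$. Fix $T\ge1$. For $t>T$ we have $\|K_{f_t}\|_{op}\le CT^{-d}v_t$. For $t\le T$ we have $\|K_{f_t}\|_{op}\le1\le b(f_t)/b(f_T)$, where $b(f_T)>0$ by (7). By (4),

$$\frac{\|K_f\|_{op}}{\operatorname{tr}\Omega}\le\Lambda\Big(CT^{-d}+\frac1{(n-1)b(f_T)}\Big).$$

Let $n\to\infty$ and then $T\to\infty$ to complete (i).

For (ii), the numerator of $\mathcal E_n$ is subadditive in the model and the denominator is linear. White noise is covered by (i), so by (4) it suffices to treat the models $(f_t,0)$, uniformly in $t\ge0$. For these models $m(t)=\operatorname{tr}\Omega$ decreases continuously to zero, and $m(t)\ge v_t$. Given $\zeta\in(0,1/2)$, choose $t_k$ with $m(t_k)=m_k=(1-\zeta)^km(0)$.

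By (1), $v_t\ge1/(Ct)$ for $t\ge1$. Together with $v_t\ge t^df_0(t)/C$, this gives $\|K_{f_t}\|_{op}\le Cv_t^2$ for $t\ge1$, and the bound is trivial for $t<1$. Chebyshev's and Markov's inequalities show that the probability that some off-diagonal term errs by more than $\zeta m_k$ at some $t_k$ is at most

$$\frac C{\zeta^2}\sum_k\frac{v_{t_k}^2}{m_k}\le\frac C{\zeta^2}\Big(\sum_{t_k\le T}\frac1{m_k}+\sum_{t_k>T}\frac{\min(v_T,m_k)^2}{m_k}\Big)\le\frac C{\zeta^3}\Big(\frac1{(n-1)b(f_T)}+v_T\Big).$$

This vanishes as $n\to\infty$ and then $T\to\infty$.

Finally, $\Omega_n$, $\Omega$ and $\mathbf\Sigma$ decrease with $t$ in the positive semidefinite order. Between $t_k$ and $t_{k+1}$, the changes in $\Omega_n$ and $\Omega$ are therefore bounded in norm by the changes in their traces, and $\|\mathbf\Sigma\|$ does not increase. So $\sup_t\mathcal E_n\le C\zeta$ with probability tending to one. ∎

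**Proof of Lemma 2.** By (4) it suffices to take $f=f_t$ and $\Lambda=1$. We show that for large $\nu$

$$b(f_0)-b(f_t)\le C\bar\rho_2/L\quad(t\le L),\qquad a(f_t)\le C\theta_0b(f_t)/L\quad(t>L).\tag{9}$$

Since $a(f_t)\le\bar\rho$, (7) and (9) imply the first inequality of the lemma. The first part of (9) follows from

$$b(f_0)-b(f_L)\le C\bar\rho F(L)\le CL^d\bar\rho^2=C\bar\rho_2/L .$$

For the remaining claims, note that (5) gives $a(f_t)\le Cf_0(t)/t$. There are two cases.

*Case 1: $b(f_t)\ge\bar\rho_2/2$.* This includes all $t\le L$. The operator norm in the lemma is at most $\|K\|_{op}^2\le C\bar\rho_2/\nu\le Cb(f_t)/L$. If $t>L$, then $a(f_t)\le C\bar\rho/L\le C\theta_0b(f_t)/L$.

*Case 2: $b(f_t)<\bar\rho_2/2$, so that $t>L$.* Put $N=t^{d+1}f_0(t)$. By (1), $f_0(\omega)\le N\|\omega\|^{-d-1}$ for $\|\omega\|\le t$, so $F(t)-F(L)\le CN/L$. On the other hand,

$$\bar\rho_2/3\le b(f_L)-b(f_t)\le C\bar\rho\,(F(t)-F(L)).$$

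Hence $1/\theta_0\le CN/L$. Since $F(L)\le CL^d\bar\rho=C/(\theta_0L)$, it follows that $F(t)\le CN/L$. By (7), $b(f_t)\ge Nf_0(t)/(Ct)$. Thus

$$a(f_t)\le Cb(f_t)/N\le C\theta_0b(f_t)/L .$$

The operator norm in the lemma equals that of $K_{f_t}^{1/2}PKPK_{f_t}^{1/2}$. Split $K$ into the parts with frequencies above and below $t/2$. By (6) and (7), the upper part contributes at most

$$Cf_0(t/2)f_0(t)\le Cb(f_t)/t^d\le Cb(f_t)/L .$$

The lower part contributes at most its trace. By (5), this is bounded by

$$2\int_{\|x\|\le t/2}\int_{\|\omega\|>t}f_0(x)f_0(\omega)\big(|\hat g(\omega-x)|^2+|\hat g(\omega)|^2\big)\,d\omega\,dx\le CF(t)\frac{f_0(t)}t\le\frac{Cb(f_t)}L .\qquad∎$$

**Proof of Lemma 3.** Partition $Z=(Z_0,Z_1')'$, and let $a_0$, $\mathbf a$ and $A_1$ be the corresponding blocks of $A$. Put $U_1=\mathbf a'Z_1$ and $U_2=Z_1'A_1Z_1-\operatorname{tr}A_1$. The probability equals $\mathbb E\Pi(a_0,U_1,U_2)$, where for fixed arguments

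$$\Pi(a_0,u_1,u_2)=\mathbb P\big(Z_0^2>x[1+a_0(Z_0^2-1)+2u_1Z_0+u_2]\big).$$

The function $\Pi$ is bounded, and it is smooth near the origin. It therefore differs from its second-order Taylor polynomial by at most $C(|a_0|^3+|u_1|^3+|u_2|^3)$ everywhere. We have

$$\Pi(0,0,u_2)=\Gamma(x(1+u_2)),\qquad\Pi(a_0,0,0)=\Gamma\Big(\frac{x(1-a_0)}{1-xa_0}\Big)$$

near the origin. Also $\mathbb EU_1=\mathbb EU_2=\mathbb EU_1U_2=0$, $\mathbb EU_1^2=\|\mathbf a\|^2$ and $\mathbb EU_2^2=2\|A_1\|^2$, and third absolute moments are $O(\|A\|^3)$. Since $\Gamma''>0$, the probability is at most

$$\Gamma(x)+x^2\Gamma''(x)\|A\|^2-x(x-1)|\Gamma'(x)|a_0+C(a_0^2+\|\mathbf a\|^2)+C\|A\|^3 .$$

Because $A$ is positive semidefinite, $a_0^2+\|\mathbf a\|^2=(A^2)_{00}\le a_0\|A\|$. The third and fourth terms thus have a nonpositive sum when $\|A\|$ is small. Otherwise the bound is trivial for large $C$. ∎

**Proof of Theorem 4.** Let $\varepsilon=(C\Lambda/L)^{1/2}$. For large $\nu$, Lemma 2 gives

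$$\theta\operatorname{tr}(\bar KD)\ge(1+\eta/2)\langle1,D1\rangle,\qquad\|\bar K^{1/2}D\bar K^{1/2}\|\le\varepsilon\operatorname{tr}(\bar KD).\tag{10}$$

Coverage is invariant to scale, so normalize $v+p=1$, where $p=\theta\operatorname{tr}(\bar KD)$. Then $\operatorname{tr}\Omega\le3+1/\theta$, and (10) implies

$$\Omega_{00}\le1-\eta p/3,\qquad\theta^2\|\Omega_{11}\|^2\le V:=(V_0^{1/2}+\varepsilon p)^2 .\tag{11}$$

Define $T=v(1-\theta\operatorname{tr}\bar K)+\theta\|X_1\|^2$, which has unconditional mean one. With $\bar\phi=n^{-1}\sum_l\phi(s_l)$,

$$\hat\sigma^2=\hat v\big(1-\hat\theta\operatorname{tr}(\mathbf{MR})/n\big)+\hat\theta\|X_1-\bar\phi X_0\|^2,\qquad\hat v=\frac{\mathbf u'\mathbf u-X_0^2}{n-1}.$$

The quantities $\hat\theta$, $\widehat{\mathrm{cv}}$, $\operatorname{tr}(\mathbf{MR})/n$ and $\bar\phi$ do not depend on the model. They converge in probability to $\theta$, $\mathrm{cv}$, $\operatorname{tr}\bar K$ and $0$. Given $\mathbf s$, $\mathbf u'\mathbf u/n$ has mean $v$ and variance $2\|\mathbf\Sigma\|^2/n^2$. By Lemma 1, for every $\zeta>0$,

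$$\mathbb P(\mu\notin\mathrm{CS}\mid\mathbf s)\le\mathbb P\big(X_0^2>\mathrm{cv}^2(T-\zeta)\mid\mathbf s\big)+o_p(1).$$

Here and below, $o_p(1)$ is uniform over $\mathcal V_\Lambda$, and for $\Lambda=1$ it holds simultaneously for all models.

Given $\mathbf s$, $T$ is a constant plus a positive semidefinite quadratic form in a Gaussian vector. By Lemma 1 its conditional mean is $1+o_p(1)$, and (11) holds for $\Omega_n$ up to $o_p(1)$. When $\varepsilon\le\eta/3$,

$$\frac{\mathrm{cv}^2}{1-\eta p/3}\ge x_p:=z^2\Big[1+\frac{(1+\eta)(1+z^2)V_0}2+\varepsilon p\Big].$$

The event in Lemma 3 can only grow when $x$ is lowered. Applying that lemma and letting $\zeta\to0$ bounds the conditional noncoverage probability by

$$\Gamma(x_p)+x_p^2\Gamma''(x_p)V+CV^{3/2}+o_p(1).$$

Now use $\Gamma''(x)=|\Gamma'(x)|(1+x)/(2x)$ and $V\le(1+\eta/4)V_0+(1+4/\eta)\varepsilon^2p^2$. As $\nu\to\infty$, uniformly in $p\in[0,1]$, the first three terms sum to at most

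$$\alpha-z^2|\Gamma'(z^2)|\Big[\frac{3\eta}8(1+z^2)V_0+\varepsilon p\Big]+o(V_0+\varepsilon p).$$

So for large $\nu$,

$$\mathbb P(\mu\notin\mathrm{CS}\mid\mathbf s)\le\alpha-\frac1{C\nu}+o_p(1),\tag{12}$$

which gives both claims. ∎

**Proof of Lemma 5.** By equivariance, $\mathrm{CS}(\mathbf y)=\bar y+\mathrm{CS}(\hat{\mathbf u})$. Under $\mathbf I+\mathbf\Delta$, $X_0=\mathbf e'\mathbf u$ is normal given $\hat{\mathbf u}$. Its conditional variance $\varsigma^2$ satisfies

$$\max\{1,\ 1+\mathbf e'\mathbf{\Delta e}-\|\mathbf{M\Delta e}\|^2\}\le\varsigma^2\le1+\mathbf e'\mathbf{\Delta e}.$$

Hence $\varsigma\ge1+\mathbf e'\mathbf{\Delta e}/2-\|\mathbf{\Delta e}\|^2$.

Write the length of the set as $2\varsigma h/\sqrt n$, where $h$ is a function of $\hat{\mathbf u}$. Let $\Psi(h)=\mathbb P(|Z_0|\le h)$. Let $\mathcal L$ be the likelihood ratio of $\hat{\mathbf u}$ under $\mathbf I+\mathbf\Delta$ relative to $\mathbf I$, and take expectations under $\mathbf I$. Among sets of given length, a centered interval has the largest normal probability. So $\mathbb E[\mathcal L\Psi(h)]\ge\Psi(z)-\zeta$, and

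$$\mathbb Eh\ge\mathbb E\,m(\mathcal L)-C\zeta,\qquad m(x)=\min_{k\ge0}\Big\{k-x\,\frac{\Psi(k)-\Psi(z)}{\Psi'(z)}\Big\}.$$

Near $x=1$ the minimizer is $(z^2+2\log x)^{1/2}$. Thus $m(1)=z$, $m'(1)=0$ and $m''(1)=-1/z$. Since $|m(x)|\le C(1+x)$, we have for all $x\ge0$

$$m(x)\ge z-\frac{(x-1)^2}{2z}-C|x-1|^3 .$$

Let $\lambda_j$ be the eigenvalues of $\mathbf{M\Delta M}$. For $k\le4$,

$$\mathbb E\mathcal L^k=\prod_j(1+\lambda_j)^{(1-k)/2}(1-(k-1)\lambda_j)^{-1/2}=1+\frac{k(k-1)}4\sum_j\lambda_j^2+O(\|\mathbf\Delta\|^3).$$

It follows that $\mathbb E(\mathcal L-1)^2\le\|\mathbf\Delta\|^2/2+C\|\mathbf\Delta\|^3$ and $\mathbb E(\mathcal L-1)^4\le C\|\mathbf\Delta\|^3$. By the Cauchy–Schwarz inequality, $\mathbb E|\mathcal L-1|^3\le C\|\mathbf\Delta\|^{5/2}$. Substituting into $\ell_n=\varsigma\,\mathbb Eh/z-1$ gives the result. ∎

**Proof of Theorem 6.** *Upper bound.* Under i.i.d. standard normal errors, $\hat\sigma^2=\mathbf u'\mathbf Q\mathbf u$ with $\operatorname{tr}\mathbf Q=1$ and

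$$\|\mathbf Q\|^2=\frac1{n-1}+\frac{\hat\theta^2}{n^2}\Big(\|\mathbf{MRM}\|^2-\frac{\operatorname{tr}(\mathbf{MR})^2}{n-1}\Big)\overset p\to\theta^2\|\bar K\|^2=V_0(1+O(1/\nu)).$$

For all real $x$, $\max(x,0)^{1/2}\le1+(x-1)/2-(x-1)^2/8+C|x-1|^3$. The conditional mean of $\max(\hat\sigma^2,0)^{1/2}$ is therefore at most $1-\|\mathbf Q\|^2/4+C\|\mathbf Q\|^3$. Multiplying by $\widehat{\mathrm{cv}}/z$ gives

$$\ell_n\le\frac{z^2+\eta(1+z^2)}4V_0+CV_0^{3/2}+o_p(1).$$

The interval is valid by Theorem 4. Let $\nu\to\infty$ and then $\eta\to0$.

*Lower bound.* Let $\lambda=z^2\Lambda\theta_0$ and $f=\lambda[f_0+(\Lambda-1)(f_0-f_L)]$. The model $(f/n,1)$ belongs to $\mathcal V_\Lambda$. Its covariance matrix is $\mathbf I+\mathbf\Delta$, where $\mathbf\Delta$ has entries $\sigma_f(s_l-s_\ell)/n$. By the law of large numbers,

$$\mathbf e'\mathbf{\Delta e}\overset p\to a(f),\qquad\|\mathbf\Delta\|^2\overset p\to\|K_f\|^2,\qquad\|\mathbf{\Delta e}\|^2\overset p\to\|K_f1\|^2 .$$

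By (5) and (6), $a(f_L)\le C\bar\rho/L$ and $\|K_{f_0-f_L}\|^2\le\|K\|_{op}F(L)\le C\bar\rho_2/L$. The three limits are therefore $(1+o(1))z^2\Lambda^2/\nu$, $(1+o(1))z^4\Lambda^2/\nu$ and $O(\nu^{-2})$. Lemma 5 gives

$$\mathcal P_\Lambda\ge(1+o(1))\frac{z^2\Lambda^2}{\nu}\Big(\frac12-\frac14\Big).$$

For $\Lambda=1$ the matrix used is $\mathbf I+\lambda\mathbf R/n$, which proves the claim about the two-parameter model.

For the last claim, take $f=\varepsilon\theta_0f_0$. The first two limits are $\varepsilon/\nu$ and $\varepsilon^2/\nu\le\varepsilon^2$. For a small constant $\varepsilon$, Lemma 5 gives $\mathcal P_\Lambda\ge(\varepsilon/2-C\varepsilon^2)/\nu$. ∎

**Proof of Corollary 7.** The density of $s_1-s_2$ is continuous, compactly supported and equal to $\int g^2>0$ at zero. In case (i) it follows that $\bar\rho\sim c^{-d}\int g^2\int e^{-\|s\|}ds$ and $\bar\rho_2\sim2^{-d}\bar\rho$.

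In case (ii), $\rho_0$ is a gamma mixture of exponentials, so (1) holds. Here $\bar\rho$ is of order $c^{-\gamma}$. In the three cases listed, $\bar\rho_2$ is of order $c^{-d}$, $c^{-d}\log c$ and $c^{-2\gamma}$. Apply Theorem 6. ∎

**Proof of Theorem 8.** *Step 1: a short-range field in $\mathcal V_1$.* Let $\chi\ge0$ be a smooth, radial, positive definite function supported in the open unit ball, with $\chi(0)=1$. Let $f_\chi$ be its spectral density. The correlation function $\frac12\int_0^1\chi(s/r)r^{-1/2}dr$ is nonnegative and vanishes for $\|s\|\ge1$. Its spectral density is

$$\tilde f(t)=\tfrac12\int_0^1r^{d-1/2}f_\chi(rt)\,dr=\tfrac12t^{-d-1/2}\int_0^tx^{d-1/2}f_\chi(x)\,dx .$$

This function is smooth, even and positive, and $t^{d+1/2}\tilde f(t)$ is nondecreasing. Hence $-t\tilde f'(t)/\tilde f(t)\le\min(Ct^2,d+1/2)$.

Both benchmarks are mixtures of exponentials whose decay rate $x$ has a finite mean. For such a mixture, $-tf_0'(t)/f_0(t)$ is an average of $(d+1)t^2/(x^2+t^2)$, with the mixing distribution reweighted by $x(x^2+t^2)^{-(d+1)/2}$. This average tends to $d+1$ as $t\to\infty$, by dominated convergence. On bounded sets of $t$ it is at least a positive multiple of $t^2$, because the reweighted distribution keeps a fixed share of its mass on a bounded set of $x$.

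Define $\tilde f_h(\omega)=\tilde f(h\omega)/\tilde f(0)$. Comparing logarithmic derivatives shows that $\tilde f_h/f_0$ is nondecreasing for all small $h$. As $h\to0$, $\tilde f_h\to1$ pointwise. The covariance function of $\tilde f_h$ is nonnegative, vanishes for $\|s\|\ge h$, has integral $(2\pi)^d$, and equals $1/(h^d\tilde f(0))$ at zero.

*Step 2: a low-frequency bump.* For (i) and (ii), fix $t_0\ge2$ and put

$$\bar f=\min\{f_0/f_0(t_0),2\},\qquad\psi_h=\max(\bar f-\tilde f_h,0),\qquad\psi=\max(\bar f-1,0).$$

Both $\bar f/f_0$ and $\tilde f_h/f_0$ are nondecreasing, and so is their maximum $(\tilde f_h+\psi_h)/f_0$. For small $h$, $\psi_h$ vanishes outside the ball of radius $t_0+1$.

For (iii), put $\psi=(\Lambda-1)\mathbf 1[\|\omega\|\le1]$ and $\psi_h=\psi\tilde f_h$.

In all cases $\psi_h\to\psi$ in $L^1$, and $f=\tilde f_h+\lambda\psi_h$ satisfies (2) for $\lambda\in[0,1]$. We use the model $(f,0)$.

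*Step 3: a general bound.* We claim that in both settings, whenever $\lambda\in(0,1]$ and $\lambda^2\int\psi^2$ is small enough,

$$\ell_n\ge\lambda a(\psi)/C-C\lambda^2\int\psi^2-o_p(1).\tag{13}$$

In setting (G), take $h=h_0n^{-1/d}$. The field $\tilde f_h$ is then exactly white noise at the locations. Up to scale, $\mathbf\Sigma=\mathbf I+\mathbf\Delta$, where $\mathbf\Delta$ has entries $\kappa\lambda\sigma_{\psi_h}(s_l-s_\ell)/n$ and $\kappa=h_0^d\tilde f(0)$. We have $\mathbf e'\mathbf{\Delta e}\to\kappa\lambda a(\psi)$ and $\|\mathbf\Delta\|^2\to\kappa^2\lambda^2\|K_\psi\|^2\le C\lambda^2\int\psi^2$. Lemma 5 gives (13).

In setting (Q), take $h=n^{-1/(2d)}$ and divide the covariance matrix by $(2\pi)^dn$. It becomes $\mathbf\Sigma=\mathbf\Sigma_1+\mathbf\Delta$, with the two terms generated by $\tilde f_h$ and $\lambda\psi_h$. As before,

$$\mathbf e'\mathbf{\Delta e}\overset p\to\delta:=(2\pi)^{-d}\lambda a(\psi),\qquad\|\mathbf\Delta\|^2\le C\lambda^2\int\psi^2+o_p(1).$$

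The entries of $\mathbf\Sigma_1$ are nonnegative and $O(n^{-1/2})$. Given $s_l$, the off-diagonal sum of row $l$ has mean at most one, and mean $1-1/n$ if $s_l$ is at distance at least $h$ from the boundary. Bernstein's inequality and a union bound over rows give $\mathbf e'\mathbf\Sigma_1\mathbf e\overset p\to1$ and $\kappa_n:=\|\mathbf\Sigma_1\|_{op}\overset p\to1$.

Next we show that $X_0$ and $\hat{\mathbf u}$ are nearly independent. Let $J$ be smooth, compactly supported and equal to one on the cube. If $\mathbf x'\mathbf e=1$, then $\sum_lx_lJ(s_l)=\sqrt n$. Fourier inversion and the Cauchy–Schwarz inequality give

$$1\le\mathbf x'\mathbf\Sigma\mathbf x\cdot(2\pi)^{-d}\int|\hat J|^2/f .$$

Since $1/f\le C(1+\|\omega\|)^{d+1}$, the integral converges to $\int|\hat J|^2/(1+\lambda\psi)$. Now let $J$ approach $g$ in $L^2$, and note that

$$(2\pi)^{-d}\int\frac{|\hat g|^2}{1+\lambda\psi}\le1-\delta+C\lambda^2\int\psi^2 .$$

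The variance of $X_0$ given $\hat{\mathbf u}$ and $\mathbf s$ is the minimum of $\mathbf x'\mathbf{\Sigma x}$ over $\mathbf x'\mathbf e=1$. It is thus at least $1+\delta-C\lambda^2\int\psi^2-o(1)$. Hence the squared multiple correlation $r^2$ of $X_0$ with $\hat{\mathbf u}$ is at most $C\lambda^2\int\psi^2+o_p(1)$.

The probability $\mathbb P(|m+\varsigma Z_0|\le k)$ is even in $m$. Uniformly in $k$ and $\varsigma\ge1/2$, it has a bounded second derivative in $m$ and a bounded first derivative in $\varsigma$. Conditioning on $\hat{\mathbf u}$ therefore shows that making $X_0$ independent of $\hat{\mathbf u}$, with the same marginal laws, changes coverage by at most $Cr^2$.

After this change, enlarge the covariance matrix of $\hat{\mathbf u}$ to $\mathbf M(\kappa_n\mathbf I+\mathbf\Delta)\mathbf M$. By Anderson (1955), enlarging a Gaussian covariance matrix does not raise the probability of a symmetric convex set. So $\hat{\mathbf u}'\mathbf Q_n\hat{\mathbf u}$ increases stochastically, and coverage does not fall. Coverage is invariant to scale, so it is at least $1-\alpha-Cr^2-o_p(1)$ under $\mathbf I+\mathbf\Delta^\circ$, where

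$$\mathbf\Delta^\circ=(\mathbf e'\mathbf{\Sigma e}/\kappa_n-1)\,\mathbf{ee}'+\mathbf{M\Delta M}/\kappa_n .$$

With probability tending to one, $\mathbf\Delta^\circ$ is positive semidefinite. Also $\mathbf e'\mathbf\Delta^\circ\mathbf e\overset p\to\delta$ and $\|\mathbf\Delta^\circ\|\le\|\mathbf\Delta\|+o_p(1)$. Lemma 5 again gives (13).

*Step 4: the three cases.* Choose $\lambda$ to be a small constant times $\min\{1,a(\psi)/\int\psi^2\}$. Since $a(\psi)^2\le C\int\psi^2$, (13) applies and yields

$$\ell_n\ge C^{-1}\min\Big\{a(\psi),\ a(\psi)^2\Big/\!\int\psi^2\Big\}-o_p(1).$$

Note that $a(\psi)\ge C^{-1}\inf_{\|\omega\|\le1}\psi$.

In case (i) with $2\le t_0\le c$, we have $a(\psi)\ge t_0^2/(Cc^2)$ and $\int\psi^2\le Ct_0^{d+4}/c^4$. Taking $t_0=c^{2/(d+2)}$ gives the order $c^{-2d/(d+2)}$, which is that of $\bar\rho^{2/(d+2)}$.

In case (ii), the gamma mixture gives

$$f_0(t)\propto t^{\gamma-d}\int_0^\infty x^\gamma(1+x^2)^{-(d+1)/2}e^{-xt/c}dx,$$

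so $f_0(1)/f_0(2)\ge2^{d-\gamma}$. With $t_0=2$ we get $a(\psi)\ge1/C$ and $\int\psi^2\le C$.

In case (iii), $a(\psi)\ge(\Lambda-1)/C$ and $\int\psi^2\le C(\Lambda-1)^2$. ∎

**Proof of Theorem 9.** Define $\bar K_\beta$ and $b_\beta$ from the correlation function $e^{-\beta c\|s\|}$. Its spectral density lies between $\beta f_0$ and $\beta^{-d}f_0$, so $\beta\bar K\le\bar K_\beta\le\beta^{-d}\bar K$. As $c\to\infty$, $\theta_0\to2^d$ and

$$b_\beta(f_0)=\mathbb Ee^{-(1+\beta)c\|s_1-s_2\|}+O(\bar\rho^2)\sim(1+\beta)^{-d}\bar\rho .$$

By (9), $a(f)\le(1+o(1))(1+\beta)^db_\beta(f)$ uniformly on $\mathcal V_1$. Put $A_\beta=\bar K_\beta^{1/2}(vI+D)\bar K_\beta^{1/2}$. Since $\operatorname{tr}\bar K_\beta\to1$, Lemma 2 and (6) give, for large $c$,

$$(1+\beta)^{d+1/2}\operatorname{tr}A_\beta\ge\Omega_{00},\qquad\|A_\beta\|_{op}\le C\operatorname{tr}A_\beta/L .\tag{14}$$

The proof of Lemma 1 applies unchanged when $\phi$ is built from the new kernel.

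Let $\sigma^2=\operatorname{Var}(X_0\mid\mathbf s)$, and let $T_\beta$ be the second term in the minimum defining $\tilde\sigma^2$. A centered Gaussian quadratic form has $k$th absolute moment at most $C_k$ times the $k$th power of its standard deviation. Use this with $k=2d+4$, together with (11), (14) and Lemma 1. It shows that $T$ and $T_\beta$ deviate from their conditional means by a fixed fraction with conditional probability at most $CL^{-d-2}+o_p(1)$, and $L^{-d-2}=o(1/\nu)$. In particular, by (14), $T_\beta\ge(1+\beta)\sigma^2$ outside an event of such probability.

If $\mathbb E[T\mid\mathbf s]\le(1+\beta/2)\sigma^2$, then $\tilde\sigma^2=\hat\sigma^2$ outside an event of such probability, and the margin in (12) absorbs the difference. Otherwise, $\tilde\sigma^2\ge(1+\beta/4)\sigma^2$ outside such an event. The noncoverage probability is then at most $\Gamma(z^2(1+\beta/4))+o(1/\nu)+o_p(1)$, and $\Gamma(z^2(1+\beta/4))<\alpha$. This proves (i).

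For (ii), let $\sigma_B$ be the covariance function of $B$. The operators $c_n^dK_f$ are uniformly bounded, so Lemma 1(i) applies. They converge strongly to $\int\sigma_B$ times multiplication by $g$. Since $\bar K^{1/2}$ and $\bar K_\beta^{1/2}$ are Hilbert–Schmidt, the convergence holds in trace norm after multiplying by either of them on both sides. By (6),

$$\operatorname{tr}(\bar Kg)=\int\big(1-2(K1)(s)+\bar\rho\big)g(s)\,dG(s)=(1+O(\bar\rho))\langle1,g\rangle,\qquad\|\bar K^{1/2}g\bar K^{1/2}\|_{op}\le C\bar\rho,$$

and likewise for $\bar K_\beta$. Thus for large $c$, not depending on $B$, (10) and (14) hold for all large $n$. Coverage follows as in (i).

The same calculation gives $\mathbb E[T_\beta\mid\mathbf s]/\sigma^2\le(1+\beta)^{d+2}(1+C\bar\rho)+o_p(1)$. The bound on length follows from Jensen's inequality, because $\mathrm{cv}\to z$ and $\bar\rho\to0$ as $c\to\infty$. ∎
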